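# Simulated Annealing with Time Dependent Energy on a Lattice: A Volume Independent Adiabatic Theorem via the Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Simulated Annealing for $N$ spins in $\mathbb Z^d$ with local moves and a finite range energy whose local terms change at speed at most $v$. We assume that the process starts in equilibrium and that the spectral gaps of the frozen generators are bounded below. We prove that local observables stay within $O(v)$ of their instantaneous Gibbs values up to time $\exp(cv^{-1/(d+2)})$, uniformly in $N$. Annealing along such a path of bounded length samples the final Gibbs measure in total variation with $O(N\log^{d+2}N)$ updates. If the Gibbs measures are product measures, a small speed independent of $N$ and $O(N\log N)$ updates suffice. In particular, a kinetically constrained spin model with positive spectral gap relaxes exponentially fast after a small quench, in every dimension.

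**Keywords:** Simulated Annealing, time dependent energy, spectral gap, adiabatic theorem, kinetically constrained models

## 1 Introduction

Simulated Annealing (SA) explores a finite set $X$ by a Markov process whose generator at time $t$ is reversible for the Gibbs measure $\pi_t\propto e^{-\beta_tU_t}$. For a fixed energy, the admissible cooling schedules were determined by Hajek (1988) and related to the spectral gap by Holley and Stroock (1988). Frigerio and Grillo (1993) and Löwe (1996) let the energy move as well. They showed that the process follows $\pi_t$ if $\sup_x|\partial_t\beta_tU_t(x)|$ is small compared with the spectral gap of the frozen generator.

In applications, $X$ usually consists of configurations of $N$ spins and the energy is a sum of $N$ local terms. Let every spin be updated once per unit time, and let every term change at speed $v$. The condition above then reads $v\lesssim 1/N$, even when the gap is of order one. Much finer analyses are now available; see Štefankovič et al. (2009), Huang et al. (2024), He et al. (2026) and Costa et al. (2026). They too measure the distance from equilibrium of the system as a whole. This approach cannot pass $v\approx N^{-1/2}$: already for independent spins each spin lags by order $v$, and for $v\gg N^{-1/2}$ the law of the process is almost singular with respect to $\pi_t$. One would nevertheless expect the admissible speed to be independent of the size of the sample.

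Size independent stability results for Markov dynamics are known under rapid mixing from every initial state; see Stroock and Zegarlinski (1992) and Cubitt et al. (2015). This is more than a spectral gap. Kinetically constrained models of glasses, for instance, can have a gap of order one while their mixing time is at least proportional to the diameter of the system.

For unitary quantum dynamics a gap is known to suffice, by the adiabatic theorem of Bachmann et al. (2018). Stretched exponential time scales appear in the related work of Yin and Lucas (2023). Under a uniform gap condition, Ge et al. (2016) gave a quantum algorithm that prepares classical Gibbs states with $N\,\mathrm{polylog}\,N$ gates, whereas the standard mixing bound from a gap is $O(N^2)$ updates. Specially designed local circuits between Gibbs states were constructed by Ma et al. (2025).

We show that on a lattice the two hypotheses of Frigerio, Grillo and Löwe, a speed bound and a gap, give a volume independent theorem for SA itself. Let the moves and the energy have finite range in $\mathbb Z^d$, let all frozen gaps be at least $\lambda$, and let the process start from $\pi_0$. Then its marginal on any set $A$ is within $C|A|v\lambda^{-d-1}$ of that of $\pi_t$, for a time that is stretched exponential in $1/v$. Moreover, along a path of bounded length it samples the final measure in total variation in time $O((\lambda^{-1}\log N)^{d+2})$. These results are Theorem 3.3 and Corollary 3.4.

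When the $\pi_t$ are product measures we prove more. After slow annealing at a speed independent of $N$, or after a small quench, the process converges to equilibrium exponentially fast (Theorem 4.3). For kinetically constrained models, the statement about quenches was proved in dimension one by Cancrini et al. (2010). The results known to us in higher dimensions concern special constraints or vacancy densities near one; see Hartarsky and F. Toninelli (2024) and the survey by Hartarsky and C. Toninelli (2025). Corollary 4.4 covers every dimension and every density at which the gap is positive.

The main idea is to ask how fast the driven process forgets *one* local perturbation, in total variation. We write the driving as a sparse random set of faulty updates. Faults far from the perturbation can be commuted to the end, where they cannot increase total variation. The few remaining faults are controlled in $L^2$ by the gap. The tools are the graphical construction of Harris (1972), the light cone argument familiar from the detectability lemma (Aharonov et al. (2011)), and standard counting of clusters and trees.

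Section 2 describes the model. Section 3 proves the adiabatic theorem and shows that it fails on trees. Section 4 treats product measures.

## 2 The Model

Let $V\subset\mathbb Z^d$ have $N$ points, let $\Sigma$ be finite, and fix a range $\rho\in\mathbb N$. We use the distance $\operatorname{dist}(i,j)=|i-j|_\infty/\rho$. Write $B(j,r)$ for closed balls in $V$ and $A^r$ for the closed $r$-neighborhood of $A$ in $V$. Unless stated otherwise, positive constants $c,C,c_0,C_1,\dots$ depend only on $d$ and $\rho$.

A *gate with support* $F\subset V$ is a matrix on $\Sigma^V$ of the form $K\otimes I$, where $K$ acts on $\Sigma^F$. Gates with disjoint supports commute. For each $j\in V$ let the proposal $q_j$ be a symmetric stochastic gate with support $B(j,1)$. Let $X\subset\Sigma^V$ be a nonempty set that no $q_j$ can leave. Hard constraints and kinetic constraints are thus allowed.

We absorb the temperature into the energy and write

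$$H_t=\beta_tU_t=\sum_{j\in V}u_{j,t},\qquad \pi_t(x)=Z_t^{-1}e^{-H_t(x)},\quad x\in X,$$

where $u_{j,t}:\Sigma^V\to\mathbb R$ depends only on the spins in $B(j,1)$. Let $\psi(z)=\min(1,e^{-z})$ (Metropolis) or $\psi(z)=1/(1+e^z)$ (Barker). Define stochastic matrices $Q_{j,t}$ and generators $L_t$ by

$$Q_{j,t}(x,y)=q_j(x,y)\,\psi(H_t(y)-H_t(x))\quad(x\ne y),\qquad L_t=\sum_{j\in V}(Q_{j,t}-I).$$

Each $Q_{j,t}$ is reversible for $\pi_t$ and is a gate with support $B(j,3)$. Let $P_{s,t}$ be the transition matrices of the process, and let $\mu_t=\mu_0P_{0,t}$ be its law. We assume throughout:

**(A1)** The $u_{j,t}$ are Lipschitz in $t$ and $|\partial_tu_{j,t}|\le v_t$ a.e., where $v_t\in[0,1]$ is nonincreasing.

**(A2)** $\lambda_t\operatorname{Var}_{\pi_t}(h)\le-\langle h,L_th\rangle_{\pi_t}$ for all $h$, where $\lambda_t\in(0,1]$ is measurable.

For a signed measure put $\|\nu\|=\sum_x|\nu(x)|$, and let $\|\nu\|_A$ be the norm of its marginal on $A$.

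Attach to each site an independent Poisson clock of rate 2. To a ring at site $j$ and time $t$ assign the gate $K_{j,t}=(I+Q_{j,t})/2$, which we say is *located* at $j$. Then $P_{s,t}=EW$, where $W$ is the time ordered product of the gates in $[s,t]$. Such a sequence of stochastic gates is called a *word*. We also allow words in which a ring at $j$ carries another stochastic gate with support $B(j,3)$, and words with *extra* gates, supported on single sites, at deterministic times.

A *chain* is a sequence of gates at increasing times in which consecutive supports intersect. The *future* of a set of gates consists of all gates on chains that start in it. Its *past* consists of all gates on chains that end in it. A set is *closed* if it equals its past. The complement of a future is closed.

Let $W_{\mathcal D}$ be the time ordered product of the gates in $\mathcal D$. If $\mathcal D$ is closed, every gate outside $\mathcal D$ commutes with all later gates in $\mathcal D$, so $W=W_{\mathcal D}W_{\mathcal D^c}$. Hence, if two words agree outside a closed set $\mathcal D$, then

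$$\|\nu W-\nu'W'\|\le\|\nu W_{\mathcal D}-\nu'W'_{\mathcal D}\|. \tag{1}$$

Call a site $x$ *$r$-slow* in a time interval if every chain in that interval whose first or last gate has $x$ in its support has all its supports in $B(x,r)$. This event depends only on the clocks in $B(x,r+3)$.

**Lemma 2.1** *(a) There is $C_1\ge6$ such that for $u\ge1$ and $r\ge C_1u$, a given site fails to be $r$-slow in a given interval of length at most $u$ with probability at most $Ce^{-cr}$.*

*(b) Let independent clocks of rate at least 1 run for time $u$, with each ring at $j$ carrying $K_{j,s}$. If $\pi_s(h)=0$ and $(h\pi_s)W=h_u\pi_s$, then in $L^2(\pi_s)$*

$$E\|h_u\|_2^2\le e^{-\lambda_su/2}\|h\|_2^2 .$$

**Proof:** (a) Extra gates can be dropped from a chain. Supports have diameter at most 6, so an offending chain has at least $n=\lceil r/6\rceil$ rings. The expected number of chains of $n$ rings that start or end at the given site is at most $2(Cu)^n/n!$. This is at most $2e^{-n}$ if $C_1$ is large.

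(b) By reversibility, a ring at $j$ replaces $h$ by $K_{j,s}h$. The spectrum of $K_{j,s}$ lies in $[0,1]$, so

$$\sum_j\big(\|h\|_2^2-\|K_{j,s}h\|_2^2\big)\ge\sum_j\langle h,(I-K_{j,s})h\rangle\ge\tfrac12\lambda_s\|h\|_2^2 .$$

The mean remains zero, and Gronwall's inequality gives the claim. □

## 3 Convergence of the Algorithm via Local Forgetting

Fix $s$ and write $\pi=\pi_s$. Call a stochastic gate $D$ *tame* if $(h\pi)D=(D^*h)\pi$ for all $h$, where $D^*$ is a gate with the same support and with norm at most 4 on $L^2(\pi)$. For $\tau\ge1$, a word on $[s,s+2\tau]$ is an *$\varepsilon$-perturbation* if

- each ring at $j$ carries a gate $(1-\varepsilon)K_{j,s}+\varepsilon D$;
- each site has at most three extra gates, of the form $(1-\varepsilon)I+\varepsilon D$.

Here each $D$ is tame and depends only on the site and time of its gate.

The SA process is of this form. Indeed, $\log\psi$ is 1-Lipschitz, a move affects boundedly many terms of the energy, and the diagonal entries of $K_{j,s}$ are at least $1/2$. So for $Cv_s\tau\le\varepsilon\le1/2$ and $t\in[s,s+2\tau]$ we have, entrywise,

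$$(1-\varepsilon)K_{j,s}\le K_{j,t}\le(1+\varepsilon)K_{j,s}. \tag{2}$$

Thus $D=(K_{j,t}-(1-\varepsilon)K_{j,s})/\varepsilon$ is stochastic and $D\le2K_{j,s}$. Its adjoint $D^*(y,x)=D(x,y)e^{H_s(y)-H_s(x)}$ has support $B(j,3)$ and satisfies $|D^*h|\le2K_{j,s}|h|$. Hence $D$ is tame.

Given an $\varepsilon$-perturbation $W$, *mark* each gate independently with probability $\varepsilon$. Let $\tilde W$ use $D$ at marked gates, and $K_{j,s}$ or $I$ at unmarked gates. Averaging $\tilde W$ over the marks gives back $W$. The following lemma is the basis of both of our theorems.

**Lemma 3.1** *There is $c_0\in(0,1/2]$ such that the following holds whenever $\varepsilon\tau^{d+1}\le c_0$. Let $W,W'$ be $\varepsilon$-perturbations with the same gate positions and marks. Suppose that they differ only in gates located at a site $o$ at times at most $s+\tau$. Let $f,f'\le2$ be probability densities with respect to $\pi$ that depend only on $B(o,1)$.*

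*Then there is an event $\Omega$ with $P(\Omega^c)\le Ce^{-c\tau}$ and, on $\Omega$, a closed set $\mathcal D$ with supports in $B(o,C_2\tau^2)$, such that $\tilde W$ and $\tilde W'$ agree outside $\mathcal D$ and*

$$E\Big[1_\Omega\big\|(f\pi)\tilde W_{\mathcal D}-(f'\pi)\tilde W'_{\mathcal D}\big\|\Big]\le Ce^{-\lambda_s\tau/4}.$$

**Proof:** Put $r=2C_1\tau$ and let $n_j$ be the number of marked gates located at $j$. The $n_j$ are independent, and $E[4^{n_j};n_j\ge1]\le C\varepsilon\tau$. Let $M$ consist of $o$ and all sites that can be reached from $o$ by steps of length at most $3r$, each ending at a site with $n_j\ge1$.

The graph of such steps has degree at most $\Delta=C\tau^d$. It therefore has at most $(e\Delta)^k$ connected sets of size $k+1$ containing $o$. If $c_0$ is small,

$$E\Big[e^{|M|}\prod_{j\in M}4^{n_j}\Big]\le C\sum_{k\ge0}(C\varepsilon\tau^{d+1})^k\le C. \tag{3}$$

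Let $\Omega$ be the event that $|M|\le\tau$ and that all sites of $B(o,5r\tau)$ are $r$-slow in $[s,s+2\tau]$. By (3) and Lemma 2.1(a), $P(\Omega^c)\le Ce^{-c\tau}$.

Let $\mathcal F$ be the future of the marked gates located in $M$ together with the gates whose support meets $B(o,1)$. Let $\mathcal D$ be the past of $\mathcal F$. On $\Omega$, the supports of $\mathcal F$ lie in $M^{r+1}$ and those of $\mathcal D$ lie in $M^{2r+1}\subset B(o,C_2\tau^2)$. By the definition of $M$, every marked gate of $\mathcal D$ is then located in $M$. The words $\tilde W,\tilde W'$ differ only at marked gates located at $o$, and these belong to $\mathcal D$.

Let $\hat W$ be obtained from $\tilde W$ by deleting all marked gates located outside $M$. We claim that on $\Omega$

$$(f\pi)\tilde W_{\mathcal D}=(f\pi)\tilde W_{\mathcal F}=(f\pi)\hat W. \tag{4}$$

To see this, follow the density with respect to $\pi$ through $\tilde W_{\mathcal D}$ or through $\hat W$. Both words contain $\mathcal F$, and their other gates are unmarked. By induction, the density depends only on $B(o,1)$ and on the supports of the gates of $\mathcal F$ applied so far. A gate outside $\mathcal F$ has support disjoint from this set and equals $K_{j,s}$ or $I$, so it leaves the density unchanged. This proves (4), and the same holds for the primed objects.

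It remains to estimate the density $h$ of $(f\pi)\hat W-(f'\pi)\hat W'$, which is defined off $\Omega$ as well. Condition on the positions of all marked gates. This determines $M$, and the unmarked rings remain independent Poisson processes of rate $2(1-\varepsilon)\ge1$.

Up to time $s+\tau$ we bound the two densities separately. Unmarked gates contract $L^2(\pi)$, and each marked gate costs a factor of at most 4. After that time the two words agree, so they act on the difference, which has mean zero. Lemma 2.1(b) applies between consecutive marked gates. Thus

$$E\big[\|h\|_2\mid\text{marked gates}\big]\le4e^{-\lambda_s\tau/4}\prod_{j\in M}4^{n_j}.$$

Since $\|h\pi\|\le\|h\|_2$, the lemma follows from (3) and (4). □

For $s\le t$ put $\sigma(s,t)=\min\{t-s,\ v_s^{-1/(d+2)}\}$.

**Lemma 3.2** *Let $g$ depend only on $B(j,1)$, with $|g|\le1$ and $\pi_s(g)=0$. Then*

$$\|(g\pi_s)P_{s,t}\|\le Ce^{-c\lambda_s\sigma(s,t)}. \tag{5}$$

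*If $r=\operatorname{dist}(j,A)\ge3C_1(1+t-s)$, then also*

$$\|(g\pi_s)P_{s,t}\|_A\le Ce^{-c\lambda_sr}. \tag{6}$$

**Proof:** Take $\tau=c\,\sigma(s,t)$ with $c\le1/2$ small. We may assume $\tau\ge1$, since (5) is trivial otherwise. Then (2) holds with $\varepsilon=c_0\tau^{-d-1}$. Apply Lemma 3.1 with $o=j$, $f=1+g$, $f'=1$, and $W=W'$ the SA word. By convexity and (1),

$$\|(g\pi_s)P_{s,s+2\tau}\|\le Ce^{-\lambda_s\tau/4}+2P(\Omega^c).$$

Applying $P_{s+2\tau,t}$ does not increase the norm. This proves (5).

For (6), let $\Phi$ depend only on $A$, with $|\Phi|\le1$, and let $W$ be the SA word on $[s,t]$. With probability at least $1-Ce^{-cr}$, all sites of $B(j,r/2)$ are $r/3$-slow. In that case $\Phi'=W\Phi$ does not depend on $B(j,r/2)$.

Now run an independent frozen word for time $u=r/(3C_1)$, producing from $g$ the density $g_u$. With probability at least $1-Ce^{-cr}$, all sites of $B(j,1)$ are $r/3$-slow for this word. Then the gates that act nontrivially on the density have supports in $B(j,r/2)$. They are self-adjoint and fix $\Phi'$, so $\pi_s(g\Phi')=\pi_s(g_u\Phi')$. Lemma 2.1(b) gives

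$$|\pi_s(g\,P_{s,t}\Phi)|\le e^{-\lambda_su/4}+Ce^{-cr}.\qquad\square$$

We can now state the adiabatic theorem.

**Theorem 3.3** *Assume (A1), (A2) and $\mu_0=\pi_0$. There are $c,C>0$, depending only on $d$ and $\rho$, such that for all $A\subset V$ and $t\ge0$*

$$\|\mu_t-\pi_t\|_A\le C\int_0^t v_s\,\min\big\{N,\ |A|\,(t-s+\lambda_s^{-1})^d\big\}\,e^{-c\lambda_s\sigma(s,t)}\,ds. \tag{7}$$

**Proof:** Put $g_{j,s}=\partial_su_{j,s}-\pi_s(\partial_su_{j,s})$, so that $|g_{j,s}|\le2v_s$ and $\partial_s\pi_s=-\sum_jg_{j,s}\pi_s$. Since $\pi_sL_s=0$, we have $\partial_s(\pi_sP_{s,t})=(\partial_s\pi_s)P_{s,t}$. Therefore

$$\mu_t-\pi_t=\int_0^t\sum_{j\in V}(g_{j,s}\pi_s)P_{s,t}\,ds .$$

Applying (5) to every $j$ gives the bound with $N$.

For the other bound, apply (5) to the at most $C|A|(1+t-s)^d$ sites within distance $3C_1(1+t-s)$ of $A$. For the remaining sites use the geometric mean of (5) and (6), together with

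$$\sum_je^{-c\lambda_s\operatorname{dist}(j,A)}\le C|A|\lambda_s^{-d}.\qquad\square$$

**Corollary 3.4** *(a) Under the assumptions of Theorem 3.3, let $v_t\le v\le 1$ and $\lambda_t\ge\lambda$. Then*

$$\|\mu_t-\pi_t\|_A\le C|A|\,v\,\lambda^{-d-1}\qquad\text{for all }t\le\lambda^{-1}\exp\big(c\lambda v^{-1/(d+2)}\big).$$

*(b) Let $H^\theta=\sum_ju_j^\theta$, $\theta\in[0,1]$, be a path of energies as in Section 2. Assume $|\partial_\theta u_j^\theta|\le\Lambda$, where $\Lambda\ge1$, and that all spectral gaps are at least $\lambda\in(0,1]$. For $\delta\in(0,1)$ put*

$$\tau=C\lambda^{-1}\log(2N\Lambda/\delta),\qquad T=\Lambda\tau^{d+2},\qquad H_t=H^{\min(t/T,1)} .$$

*If $\mu_0=\pi_0$, then $\|\mu_{T+\tau}-\pi_T\|\le\delta$.*

**Proof:** (a) Use (7) with $v_s=v$ and $\lambda_s=\lambda$. Its right side is at most

$$C|A|v\lambda^{-d-1}\Big(1+(1+\lambda t)^{d+1}e^{-c\lambda v^{-1/(d+2)}}\Big).$$

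(b) Here $v_s=\tau^{-d-2}$ for $s\le T$ and $v_s=0$ afterwards. So $\sigma(s,T+\tau)=\tau$ for $s\le T$, and (7) with $A=V$ is at most $CN\Lambda e^{-c\lambda\tau}$. □

If $X=\Sigma^V$ and $H^\theta=\theta\beta U$, part (b) concerns ordinary SA from a uniform configuration with a linear schedule. For fixed $\lambda,\Lambda,\delta$ it uses $O(N\log^{d+2}N)$ updates on average.

**Remarks 3.5**

1. The order $v$ in Corollary 3.4(a) is optimal, already for one spin in a linearly increasing field.

2. The conditions in Löwe (1996) lead to speeds and gaps that decay like powers of $t$. Let $v_t=v(1+t)^{-\alpha}$ and $\lambda_t=\gamma(1+t)^{-\zeta}$, with $0\le(d+2)\zeta<\alpha\le1$. Splitting (7) according to which term attains the minimum in $\sigma$ gives, for *all* $t$,
$$\|\mu_t-\pi_t\|_A\le C'|A|\,v\,(1+t)^{(d+1)\zeta-\alpha}+C'Ne^{-c\gamma v^{-1/(d+2)}},$$
where $C'$ also depends on $\alpha,\zeta,\gamma$. So $v$ need only be polylogarithmically small in $N$.

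3. In this section the lattice entered only through the bound $|B(j,r)|\le Cr^d$ for $r\ge1$. Some growth condition is necessary. Consider the Ising model with coupling $J=0.045$ on a rooted 25-ary tree of depth $n$, with spin flip proposals. The spectrum of its coupling matrix lies in an interval of length $20J<1$. By Eldan et al. (2022), the gap is then at least $1-20J=0.1$ for all $n$ and all external fields.

   On the other hand, $25\tanh J>1$. The tree recursion therefore gives an $m_*>0$ such that, in every positive uniform field, the root magnetization has a limit of at least $m_*$ as $n\to\infty$. Let the field increase at speed $v$ from $-vm_*/4$ to $vm_*/4$. This takes time $m_*/2$, so the mean of the root spin changes by at most $m_*$. Its equilibrium value changes by at least $2m_*-o(1)$. Thus Corollary 3.4(a) fails on trees, however small $v$ is.

## 4 Convergence at Constant Speed for Product Measures

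At fixed $v$, the bound (7) does not tend to zero after the energy has stopped moving. We now prove convergence under an additional assumption.

**(A3)** $X=\Sigma^V$ and $u_{j,t}$ depends only on the spin at $j$, so that $\pi_t=\bigotimes_jp_{j,t}$. We have $\lambda_t\ge\lambda$ and $v_t\le v$ for all $t$, and $v_t=0$ for $t>T$. The law $\mu_0$ is a product measure whose marginals have densities in $[1-v,1+v]$ with respect to the $p_{j,0}$.

The spins still interact through the proposals. In this section constants may also depend on $\lambda$, and $v>0$ is small.

Choose $\tau=cv^{-1/(d+2)}\ge1$ and $\varepsilon=Cv\tau\ge v$ with $\varepsilon\tau^{d+1}\le c_0$, such that the entries of $K_{j,t}$ and $p_{j,t}$ change by factors in $[1-\varepsilon,1+\varepsilon]$ during time $2\tau$. If $p,p'$ are laws on $\Sigma$ with $|p'/p-1|\le\varepsilon$, the *transport* from $p$ to $p'$ is the one-site gate $(1-\varepsilon)I+\varepsilon D$, where $D$ resamples the spin from $(p'-(1-\varepsilon)p)/\varepsilon\le2p$. It maps $p$ to $p'$.

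Put $m=\lceil T/\tau\rceil+1$ and $T'=(m+1)\tau$. The interval $(n\tau,(n+1)\tau]$ is *layer* $n$; time 0 belongs to layer 0. A *cell* is a pair $(j,n)$ with $j\in V$ and $0\le n<m$. Each cell can be switched on or off:

- If $(j,n)$ is **on**, a ring at $j$ at time $t$ in layer $n$ carries $K_{j,t}$. If $n=0$, there is also a transport at time 0 from $p_{j,0}$ to the marginal of $\mu_0$.
- If $(j,n)$ is **off**, these rings carry $K_{j,n\tau}$, and at time $(n+1)\tau$ there is a transport from $p_{j,n\tau}$ to $p_{j,(n+1)\tau}$.

Absent transports are recorded as identity gates. After time $m\tau$ all rings carry $K_{j,T}$. All words are applied to $\pi_0$. With all cells on we obtain the SA process. For every choice of switches, layers $n$ and $n+1$ form an $\varepsilon$-perturbation with $s=n\tau$. The word with all cells off has the following property:

**(P)** A closed set of its gates maps $\pi_0$ to a product measure. The marginal at $j$ is $p_{j,n\tau}$, where $n$ is the number of end-of-layer transports at $j$ in the set.

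Indeed, when a ring of layer $n$ is applied, closedness ensures that all earlier transports on its support have been applied. The ring therefore preserves the current product measure.

Put $w=\lceil2C_1T'+2C_2\tau^2\rceil$ and $\ell=(m+1)w$. The nonempty sets $V_b=V\cap(\rho\ell b+[0,\rho\ell)^d)$, $b\in\mathbb Z^d$, are called *blocks*. They satisfy $\operatorname{dist}(V_b,V_{b'})>(|b-b'|_\infty-1)\ell$. For a set $R$ of blocks let $V_R$ be their union, and let $W^R$ be the word in which exactly the cells over $V_R$ are on. For $t\ge T'$ define

$$\nu_{S,t}=\sum_{R\subset S}(-1)^{|S\setminus R|}\,\pi_0W^R_{[0,t]} .$$

The norm $\|\nu_{S,t}\|$ is nonincreasing in $t$. By (P) and Möbius inversion,

$$\pi_0W^R_{[0,t]}-\pi_T=\sum_{\emptyset\ne S\subset R}\nu_{S,t}. \tag{8}$$

We estimate the terms in two ways. The first estimate is small in $|S|$, and the second decays in time.

**Lemma 4.1** *For $t\ge T'$ we have $E\|\nu_{S,t}\|\le\eta^{|S|}$, where $\eta=2\delta^{1/7^d}$ and $\delta=Cm\ell^de^{-c\tau}$.*

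**Proof:** We may assume $\delta\le1$. Let $\mathcal D_b$ be the past of all gates located in $V_b^\ell$ up to time $T'$. Call $b$ *regular* if all sites of $V_b^\ell$ are $\ell$-slow in $[0,T']$. Then $\mathcal D_b$ has supports in $V_b^{2\ell}$. For regular $b$ put

$$\xi_b=\max_{R\not\ni b}\big\|\pi_0W^{R\cup\{b\}}_{\mathcal D_b}-\pi_0W^R_{\mathcal D_b}\big\|,$$

and otherwise put $\xi_b=2$. This variable depends only on the clocks in $V_b^{3\ell}$. We first show that $E\xi_b\le\delta$.

The block is irregular with probability at most $C\ell^de^{-c\tau}$. If it is regular, only boundedly many choices of $R$ matter, so we may fix $R$. The words $W^{R\cup\{b\}}$ and $W^R$ become equal when we switch off all cells of the pyramid

$$\{(j,n):\ 0\le n<m,\ j\in V_b^{(m-n)w}\}.$$

In each word, switch off these at most $Cm\ell^d$ cells one by one, in increasing order of $n$. It suffices to show that each step changes the law after $\mathcal D_b$ by at most $Ce^{-c\tau}$ in expected norm.

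When $(o,n)$ is switched, all cells over $B(o,w)$ in earlier layers are already off. Mark the gates of layers $n$ and $n+1$, and apply Lemma 3.1 with $f=f'=1$. On $\Omega$ it gives a set $\mathcal D$ with supports in $B(o,w/2)$. Let $\bar{\mathcal D}$ be the past of $\mathcal D$ in the whole word. By Lemma 2.1(a), outside a further event of probability $Ce^{-c\tau}$, the supports of $\bar{\mathcal D}$ lie in $B(o,w)$. In particular $\bar{\mathcal D}\subset\mathcal D_b$.

The set $\bar{\mathcal D}\setminus\mathcal D$ is then closed and consists of gates of off cells. It contains all transports of layers before $n$ on the supports of $\mathcal D$. By (P) it produces a product measure that agrees with $\pi_{n\tau}$ on those supports. The distance between the two laws after $\bar{\mathcal D}$ is therefore exactly the one estimated in Lemma 3.1. Convexity and (1) give the required bound on one step, and hence $E\xi_b\le\delta$.

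Now choose $S'\subset S$ within one residue class modulo 7, with $|S'|\ge|S|/7^d$. Let $S''$ be the set of regular blocks in $S'$. The closed sets $\mathcal D_b$, $b\in S''$, have disjoint supports, and we apply them first. The remaining gates do not depend on $R\cap S''$. For fixed $R\setminus S''$, the alternating sum over $R\cap S''$ is a tensor product at this stage, because $\pi_0$ is a product measure. Thus

$$\|\nu_{S,t}\|\le2^{|S\setminus S''|}\prod_{b\in S''}\xi_b\le2^{|S|}\prod_{b\in S'}\xi_b .$$

The $\xi_b$, $b\in S'$, are independent, and the lemma follows. □

**Lemma 4.2** *Let $u\ge\ell$ and $t\ge T'+u$. Suppose that $S$ is the union of nonempty sets $S_1,\dots,S_k$ such that the $V_{S_i}$ have mutual distances greater than $12C_1u$. Then*

$$E\|\nu_{S,t}\|\le\exp\big(C\ell^{d+1}|S|-cku\big).$$

**Proof:** We may take $t=T'+u$. First let $k=1$, and let $n_S$ be the number of gates in the cells over $V_S$. Each gate of an on cell at a positive time is entrywise at most twice the corresponding off gate. Each transport at time 0 increases the initial measure by a factor of at most 2. Hence $\pi_0W^R_{[0,T']}\le2^{n_S}\pi_T$ for all $R\subset S$.

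So $\nu_{S,T'}$ has a density with respect to $\pi_T$ that has mean zero and is bounded by $2^{|S|+n_S}$. The Poisson distribution gives $E2^{|S|+n_S}\le\exp(C\ell^{d+1}|S|)$. Lemma 2.1(b), applied after time $T'$, settles the case $k=1$.

For general $k$ put $r=2C_1u$. Let $\mathcal F_i$ be the future, up to time $t$, of the gates in the cells over $V_{S_i}$, and let $F_i$ be the union of its supports. Call $i$ *good* if all sites of $V_{S_i}^r$ are $r$-slow in $[0,t]$, and *bad* otherwise. An index is bad with probability at most $C|S_i|e^{-cu}$. If $i$ is good, then $F_i\subset V_{S_i}^r$, and $F_i$ is disjoint from every other $F_{i'}$.

The complement of $\bigcup_i\mathcal F_i$ is closed, and we apply it first. By (P) it produces a product measure that does not depend on $R\subset S$. Consequently $\nu_{S,t}$ is a tensor product, with one factor on $F_i$ for each good $i$ and a remaining factor of norm at most $\prod_{i\text{ bad}}2^{|S_i|}$.

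For good $i$, no other $\mathcal F_{i'}$ contains a transport on $F_i$. The factor on $F_i$ is therefore the same as the one obtained by carrying out this construction for $S_i$ alone, and its norm is $\|\nu_{S_i,t}\|$. We conclude that

$$\|\nu_{S,t}\|\le\prod_{i=1}^k\Big(1_{\{i\text{ good}\}}\|\nu_{S_i,t}\|+1_{\{i\text{ bad}\}}2^{|S_i|}\Big).$$

The $i$-th factor depends only on the clocks in $V_{S_i}^{2r+3}$, so the factors are independent. The case $k=1$ completes the proof. □

Combining the two lemmas gives the second main result.

**Theorem 4.3** *There are $v_*,a>0$, depending only on $d,\rho,\lambda$, with the following property. Assume (A1)–(A3) with $0<v\le v_*$ and $0\le T\le\exp(av^{-1/(d+2)})$. Then*

$$\|\mu_t-\pi_T\|_A\le C'|A|\,e^{-c't}\qquad\text{for all }A\subset V,\ t\ge0,$$

*where $c',C'>0$ depend only on $d,\rho,\lambda,v,T$.*

**Proof:** We may assume $t\ge T'+\ell$. The numbers $m$ and $\ell$ are bounded by a fixed polynomial in $T+\tau$. So by choosing $a$ and then $v_*$ small, we can make $\ell^{d(d+1)}\sqrt\eta$ smaller than any prescribed constant.

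Let $J$ be the largest integer with $2^J\ell\le t-T'$. Define the *level* of a pair of blocks as the least $i\ge0$ with $|b-b'|_\infty\le(12C_1+1)2^i$. For $S\neq\emptyset$, let $k_i$ be the number of components of $S$ when pairs of level at most $i$ are joined. Put

$$Z=\max_{0\le i\le J}2^ik_i .$$

Lemma 4.2 with $u=2^i\ell$, for a maximizing $i$, gives $E\|\nu_{S,t}\|\le\exp(C\ell^{d+1}|S|-c\ell Z)$. Take the geometric mean of this bound, with weight $1/(C\ell^{d+1})\le1/2$, and the bound of Lemma 4.1. With $\gamma=c\ell^{-d}$ we obtain

$$E\|\nu_{S,t}\|\le(e\sqrt\eta)^{|S|}e^{-\gamma Z}. \tag{9}$$

Build a spanning forest of $S$ by adding edges in increasing order of level, up to level $J$. It has $k_J$ trees, and at most $k_i$ of its edges have level greater than $i$. Let $i_0\ge0$ be the least integer with $(d+1)2^{1-i_0}\le\gamma/2$, so that $2^{i_0}\le C\ell^d$. Then

$$\sum_{\text{edges}}\text{level}\ \le\ \sum_{i=0}^{J-1}k_i\ \le\ i_0|S|+2^{1-i_0}Z .$$

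Use one half of the exponent in (9) for this inequality, and the other half for $Z\ge2^Jk_J$. This gives

$$E\|\nu_{S,t}\|\le\eta_*^{|S|}\,z^{k_J}\prod_{\text{edges}}2^{-(d+1)\,\text{level}},\qquad \eta_*=C\ell^{d(d+1)}\sqrt\eta,\quad z=e^{-\gamma2^{J-1}}. \tag{10}$$

The weights $2^{-(d+1)\,\text{level}}$ of all edges at a given block sum to at most a constant $C_3$. There are at most $4^{n-1}$ rooted plane trees with $n$ vertices. So the total weight of the trees containing a given block, with a factor $\eta_*$ per vertex, is at most

$$\sum_{n\ge1}\eta_*^n(4C_3)^{n-1}\le1,$$

by our choice of $a$ and $v_*$. Summing (10) over forests and using (8), we find for every set $R$ of blocks

$$E\big\|\pi_0W^R_{[0,t]}-\pi_T\big\|\le\min\{2,\ e^{|R|z}-1\}\le2|R|z .$$

Finally, let $R$ consist of the blocks that meet $A^{C_1t}$, so that $|R|\le C|A|t^d$. If all sites of $A$ are $C_1t$-slow in $[0,t]$, then $W^R$ and the SA word give the same marginal on $A$. Hence

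$$\|\mu_t-\pi_T\|_A\le C|A|e^{-ct}+C|A|\,t^d\exp\big(-\gamma(t-T')/(4\ell)\big).\qquad\square$$

A path of bounded length $\Lambda$, run in time $T$, has speed $v=\Lambda/T$. It satisfies the conditions on $v$ and $T$ as soon as $T$ exceeds a constant independent of $N$. Taking $A=V$, total variation accuracy $\delta$ is then reached after $O(N\log(N/\delta))$ updates on average.

We close with the application to glasses. A *kinetically constrained spin model* lives on $\{0,1\}^{\mathbb Z^d}$. At rate $c_j(x)\in\{0,1\}$, the spin at $j$ is resampled and becomes vacant with probability $q\in(0,1)$. The constraints $c_j$ have a common finite range, do not depend on $x_j$, and can only increase when vacancies are added. The product measure $\pi^{(q)}$ is reversible. Let $\operatorname{gap}(q)$ be the spectral gap in $L^2(\pi^{(q)})$.

**Corollary 4.4** *Consider a kinetically constrained spin model in any dimension.*

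*(a) If $\operatorname{gap}(q)>0$, there is $\delta>0$ such that the process with parameter $q$, started from $\pi^{(q')}$ with $|q'-q|\le\delta$, satisfies*

$$\|\mu_t-\pi^{(q)}\|_A\le C'|A|e^{-c't}$$

*for all finite $A$ and all $t\ge 0$, with $c',C'>0$ independent of $A$ and $t$.*

*(b) Let $q',q\in(0,1)$, and suppose that the gap is bounded away from zero on the closed interval between them. Start from $\pi^{(q')}$, move the parameter linearly to $q$ during a sufficiently long finite time $T$, and then keep it fixed. Then the same conclusion holds.*

**Proof:** Take a finite box $V$ with vacant exterior. Let $q_j$ flip the spin at $j$ when its constraint holds, and use Barker's rule. This is the constrained dynamics in $V$. By monotonicity of the constraints, its Dirichlet form dominates the infinite volume one on functions of the spins in $V$. So its gap is at least the infinite volume gap.

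Apply Theorem 4.3, with $T=0$ in case (a) and with $v$ proportional to $1/T$ in case (b). The constants do not depend on $V$. By Lemma 2.1(a), the marginals on $A$ converge to those of the infinite system as $V\uparrow\mathbb Z^d$. □

Cancrini et al. (2008) proved that the gap of the Fredrickson–Andersen $k$-spin facilitated model on $\mathbb Z^d$, $1\le k\le d$, is positive for every $q\in(0,1)$. Part (a) therefore holds for these models at all densities.

**Remark 4.5** We do not know whether the time restriction in Corollary 3.4(a) is necessary, nor the optimal exponent in place of $1/(d+2)$. We also leave open whether a gap alone gives convergence at constant speed when the $\pi_t$ are not product measures.
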